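# Minimax Budget Allocation for Sample Average Approximation in Arbitrary Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider stochastic programs over an arbitrary feasible set whose random function has a square-integrable envelope. An optimization algorithm is given that solves weighted sample average problems with error $e(n)$, up to an integrable factor, after $n$ scalar queries. We show that $n$ takes the place of the dimension in the sampling error. For a deterministic algorithm and a suitably allocated budget of $c$ evaluations, the usual estimator of the optimal value has mean absolute error of order at most $\min_n\{e(n)+n/\sqrt c\}$, after normalization. In the worst case over such programs, no procedure improves on this by more than a universal constant. A small random perturbation of the sample weights extends the bound to solutions and to randomized algorithms, at the price of a factor $\sqrt{\log c}$. For bounded random functions and $e(n)=n^{-p}$ with $p\le1$, the best worst-case rate is $c^{-p/(p+2)}$ up to logarithms.

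## 1 Introduction

Sample average approximation (SAA) turns an algorithm for deterministic optimization into a method for stochastic programming. One draws $m$ scenarios, averages the corresponding objective functions, and hands the average to the algorithm. The result carries a sampling error, because $m$ is finite, and an optimization error, because the algorithm is stopped. A computing budget $c$ has to be divided between the two.

Royset and Szechtman [12] study this division when only the convergence rate of the algorithm is known. For algorithms that converge sublinearly at rate $n^{-p}$, linearly, and superlinearly, they estimate the optimal value at rates $c^{-p/(2p+1)}$, $(c/\log c)^{-1/2}$, and $(c/\log\log c)^{-1/2}$, respectively. They call the loss relative to $c^{-1/2}$ the cost of optimization. Related allocation questions for increasing sample sizes are treated in [10, 11].

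The analysis in [12] rests on a central limit theorem for one fixed Lipschitz problem in $\mathbb R^d$, and it compares SAA policies with each other. This leaves two questions. What does the convergence rate of the algorithm guarantee by itself, with no control of the dimension or geometry of the problem? And is the cost of optimization a weakness of SAA, or must every method pay it? It is not evident that anything at all is guaranteed, since in high dimension a minimizer of the sample average can be a poor solution of the stochastic program [14].

We answer both questions for algorithms that access their input through averages of real-valued functions of the scenario, such as objective values and partial derivatives. We count each real number as one query, so a full gradient in $\mathbb R^d$ counts as $d$ queries. As in [12], the budget pays only for evaluations. The feasible set may be discrete or infinite-dimensional, and we assume neither convexity nor continuity.

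Most known bounds on the sampling error involve the dimension or metric entropy of the feasible set; see Chapter 5 of [16], and [3] for integer variables. For convex programs, such terms can be avoided or reduced through stability or first-order optimality conditions [2, 5, 8, 14]. Stochastic approximation is also available in that case [9]. The closest precedent for deriving statistical bounds from computational ones is Chapter 9 of [17]. It shows that a polynomial bound on the oracle complexity of a convex Lipschitz class bounds the Rademacher complexity of the associated linear class. In the opposite direction, [1] exhibits a function class that can be optimized with one exact query but with no finite number of queries under additive Gaussian noise. Closure under averaging, which SAA requires in any case, is what makes a general theorem possible here.

Our results are as follows. Suppose that the random function has an envelope with second moment at most one. Suppose also that on every weighted sample average the algorithm has error at most $e(n)$ after $n$ queries, up to a factor with mean at most one. Here $e$ is any nonincreasing function with values in $[0,1]$. Let

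$$\Psi(c)=\min_{n\in\mathbb N}\Big\{e(n)+\frac n{\sqrt c}\Big\}.\tag{1}$$

For a deterministic algorithm, the estimator of [12] attains mean absolute error $O(\Psi(c))$. For every $e$ and $c$ there are programs on which every procedure has error of this order, even one that treats scenarios individually and adaptively. SAA is therefore minimax optimal for the optimal value, up to a universal constant. In the three regimes above, the rates are $c^{-p/(2p+2)}$, $c^{-1/2}\log c$, and $c^{-1/2}\log\log c$.

Solutions are more delicate, because an exact algorithm can overfit after two queries. We show that randomly changing each sample weight by a relative amount of at most $1/m$ prevents this for every algorithm. This gives solutions with expected optimality gap $O(\Psi(c)\sqrt{\log c})$, also for randomized algorithms. In particular, if $n$ queries solve the weighted sample average problems to accuracy $\varepsilon$, then $n^2/\varepsilon^2$ evaluations, up to a logarithmic factor, solve the stochastic program to accuracy $2\varepsilon$. The square of $n$ is necessary. To our knowledge, no polynomial relation between the two complexities was known in this generality.

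Section 2 states the model. Section 3 treats arbitrary algorithms, and Section 4 sharpens the value bound for deterministic ones. Section 5 proves the lower bound and gives the optimal allocation. Section 6 considers bounded random functions, and Section 7 contains two examples.

## 2 Problem Statement and Assumptions

Let $(\Omega,\mathcal F,\mathbb P)$ be a probability space, $X$ a nonempty measurable space, and $F:X\times\Omega\to\mathbb R$ a measurable function. The stochastic program is

$$\mathbf P:\qquad f^*=\inf_{x\in X}f(x),\qquad f(x)=\mathbb E[F(x,\omega)].$$

**Assumption 1** *There is a measurable $C:\Omega\to\mathbb R_+$ with $\mathbb E[C(\omega)^2]\le\sigma^2$ such that $|F(x,\omega)|\le C(\omega)$ for all $x$ and $\omega$.*

The Lipschitz and compactness conditions of [12] imply this assumption after a null set is discarded.

Information about a scenario is described by a measurable space $Q\supset X$ and a measurable function $G:Q\times\Omega\to\mathbb R$, with $G(x,\omega)=F(x,\omega)$ for $x\in X$. Other elements of $Q$ may represent derivatives or any further data. We need no bound on $G$. Given scenarios $\omega^1,\dots,\omega^N$ and a nonzero $w\in\mathbb R^N_+$, let $|w|=\sum_jw_j$ and

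$$f_w(x)=\sum_{j}\frac{w_j}{|w|}F(x,\omega^j),\qquad g_w(q)=\sum_{j}\frac{w_j}{|w|}G(q,\omega^j).$$

An *algorithm with $n$ queries* chooses $q_1,\dots,q_n\in Q$ in turn, observes $g_w(q_t)$ after each choice, and returns a point $A^n(w)\in X$. Its choices are measurable functions of the previous answers, defined for all real answers. If it is randomized, they also depend on an independent seed $\zeta$. An *optimization algorithm* consists of one such rule for each $n$.

**Assumption 2** *Each evaluation $G(q,\omega^j)$ costs one unit, and nothing else is charged. Thus $n$ queries on $m$ scenarios cost $nm$.*

**Assumption 3** *There are a function $e:\mathbb N\to\mathbb R_+$, a measurable $K:\Omega\to\mathbb R_+$ with $\mathbb E[K(\omega)]\le1$, and a set $\Omega_0$ of probability one such that*

$$\mathbb E_\zeta\big[f_w(A^n(w))\big]-\inf_{x\in X}f_w(x)\le e(n)K_w,\qquad K_w=\sum_j\frac{w_j}{|w|}K(\omega^j),$$

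*for all $n$, all finite lists of scenarios in $\Omega_0$, and all nonzero $w\ge0$.*

The factor $K_w$ plays the role of the average Lipschitz constant in the usual bound for the subgradient method. Unlike [12], we require the guarantee for all weights. This is automatic when it holds on a convex set of instances that contains the individual scenarios.

Let $\omega^1,\dots,\omega^m$ be an independent sample, with $m\ge2$. We use two choices of weights.

- With *equal weights*, we write $f_m$ and $K_m$ for $f_w$ and $K_w$, and $\bar x$ for the output. The estimator of [12] is $f_m(\bar x)$.
- With *perturbed weights*, $W_1,\dots,W_m$ are independent and uniform on $[1-1/m,1]$, independently of everything else, and $\hat x=A^n(W)$.

We record three elementary facts. Since $\big|W_j/|W|-1/m\big|\le2/m^2$,

$$\sup_{x}|f_W(x)-f_m(x)|\le\frac2{m^2}\sum_{j=1}^mC(\omega^j).\tag{2}$$

Since $\mathbb E[W_j/|W|]=1/m$, Assumption 3 gives

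$$\mathbb E[f_W(\hat x)\mid\omega^1,\dots,\omega^m]\le\inf_xf_m(x)+e(n)K_m,\qquad \mathbb E f_W(\hat x)\le f^*+e(n).\tag{3}$$

Finally, let $Y$ be $f_m(\bar x)-f^*$ or $f_W(\hat x)-f^*$. Comparing the output with a fixed, nearly optimal $x$ gives $\mathbb EY^+\le e(n)+3\sigma/\sqrt m$. As $|Y|=2Y^+-Y$,

$$\mathbb E|Y|\le2e(n)+6\sigma/\sqrt m-\mathbb EY.\tag{4}$$

Throughout, $\kappa$ denotes a universal constant and $\kappa_p$ a constant depending only on $p$. Their values may change between occurrences.

## 3 Arbitrary Optimization Algorithm

An output that is determined by a few bits, or by a few of the scenarios, cannot overfit much [4, 7]. Neither principle applies directly here, because one exact answer may encode the entire sample. Rounding the answers does not help, since rounded answers need not come from any instance on which the algorithm has a guarantee.

Random weights, familiar from the Bayesian bootstrap [13], keep the instance admissible. We show that they also limit what an answer reveals. The sampled scenario with the largest coefficient in a query has a random weight that masks the contributions of the others. That weight can be eliminated from later queries, as in Gaussian elimination with pivoting, and the argument repeats.

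**Lemma 1** *Fix scenarios $\omega^1,\dots,\omega^N$ and an algorithm with $n$ queries. There is a probability measure $\nu$ on $X$ with the following property. Let $B\subset\{1,\dots,N\}$ be nonempty and $L\ge1$. Let $W_j=0$ for $j\notin B$, and let $W_j$, $j\in B$, be independent variables in $[0,1]$ with densities bounded by $L$, independent of $\zeta$. Then*

$$\Pr(A^n(W)\in\cdot\,)\le\Lambda^{n+1}\nu(\cdot),\qquad\Lambda=2N(N+1)L.$$

The point is that $\nu$ does not depend on $B$.

**Proof.** An *affine rule of length $k$* maps $w\in\mathbb R^N$ to $T(w)=(a_1,\dots,a_k)$, where $a_t=b_t+\langle v_t,w\rangle$ and $b_t\in\mathbb R$, $v_t\in\mathbb R^N$ are Borel functions of $a_1,\dots,a_{t-1}$.

Write the first query of such a rule as $b+\sum_iv^iw_i$. We define two kinds of rules of length $k-1$. The rule $T^0$ is the continuation after the answer $b$. If $v^j\ne0$ and $s\in\mathbb R$, the rule $T^{j,s}$ is the continuation after the answer $b+v^js$, with the substitution

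$$w_j=s-\sum_{i\ne j}(v^i/v^j)w_i$$

made in all later queries.

Now generate answers without reference to any weights. Draw $j$ uniformly from $\{0,1,\dots,N\}$ and $s$ uniformly from $[-N,N]$. If $j=0$ or $v^j=0$, answer $b$ and continue in the same way with $T^0$. Otherwise answer $b+v^js$ and continue with $T^{j,s}$. Let $\nu_T$ be the law of the $k$ answers. We claim that

$$\mathbb E\,\Phi(T(W))\le\Lambda^k\int\Phi\,d\nu_T\tag{5}$$

for every Borel $\Phi\ge0$ and every $W$ as in the statement, now also allowing $B=\emptyset$.

We use induction on $k$, the case $k=0$ being trivial. If $v^i=0$ for all $i\in B$, then $T(W)=(b,T^0(W))$. The draw $j=0$ has probability $1/(N+1)\ge1/\Lambda$, so (5) follows from the claim for $T^0$.

Otherwise let $j$ maximize $|v^i|$ over $i\in B$. Put $S=\sum_i(v^i/v^j)W_i$, and let $W'$ be $W$ with its $j$th coordinate set to zero. Then

$$T(W)=\big(b+v^jS,\;T^{j,S}(W')\big).$$

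By the choice of $j$ we have $|S|\le N$. Given $W'$, the variable $S$ is a translate of $W_j$ and has density at most $L$. Hence

$$\begin{aligned}\mathbb E\,\Phi(T(W))&\le L\int_{-N}^N\mathbb E\,\Phi\big(b+v^js,T^{j,s}(W')\big)\,ds\\&\le L\Lambda^{k-1}\int_{-N}^N\!\int\Phi(b+v^js,a)\,\nu_{T^{j,s}}(da)\,ds\\&\le L\Lambda^{k-1}\,2N(N+1)\int\Phi\,d\nu_T.\end{aligned}$$

The second line is the induction hypothesis for $B\setminus\{j\}$, and the third is the definition of $\nu_T$. This proves (5).

For a fixed seed, the algorithm is an affine rule of length $n+1$ followed by a measurable map into $X$. The first query is $\sum_jw_j$, and later answers are divided by the first one, or by one if it vanishes. Let $\nu$ be the image of $\nu_T$ in $X$, averaged over the seed. □

We combine the lemma with the double-sample argument, in the form used in [18]. The next theorem does not require the algorithm to optimize anything.

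**Theorem 1** *Suppose that Assumption 1 holds. For every algorithm with $n$ queries, applied with perturbed weights,*

$$\Big(\mathbb E\big[(f_W(\hat x)-f(\hat x))^2\big]\Big)^{1/2}\le18\,\sigma\sqrt{\frac{n\log m}m}.$$

**Proof.** Draw independent scenarios $\omega^1,\dots,\omega^{2m}$ and independent uniform signs $\tau_1,\dots,\tau_m$. Put $\omega^j$ in the sample if $\tau_j=1$, and $\omega^{m+j}$ otherwise. The selected scenarios form an independent sample, and the others form an independent copy of it. Let

$$Z(x,\tau)=\frac1m\sum_{j=1}^m\tau_j\big(F(x,\omega^j)-F(x,\omega^{m+j})\big).$$

Averaging over the unselected scenarios and using Jensen's inequality gives $\mathbb E(f_m(\hat x)-f(\hat x))^2\le\mathbb EZ(\hat x,\tau)^2$.

Condition on the $2m$ scenarios, and let $s^2=m^{-2}\sum_j(C(\omega^j)+C(\omega^{m+j}))^2$. We may suppose $s>0$. For fixed $x$ we have $\mathbb E_\tau\exp(tZ(x,\tau))\le\exp(t^2s^2/2)$ for all $t$. Integrating over a centered normal $t$ with variance $1/(2s^2)$ yields $\mathbb E_\tau\exp(Z(x,\tau)^2/(4s^2))\le\sqrt2$.

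Apply Lemma 1 with $N=2m$ and $L=m$, so that $\Lambda\le m^7$. For every $\tau$, the law of $\hat x$ is at most $m^{14n}\nu$, with the same $\nu$. Therefore

$$\mathbb E\exp\frac{Z(\hat x,\tau)^2}{4s^2}\le m^{14n}\int\mathbb E_\tau\exp\frac{Z(x,\tau)^2}{4s^2}\,\nu(dx)\le\sqrt2\,m^{14n}.$$

By Jensen's inequality, the conditional mean of $Z(\hat x,\tau)^2$ is at most $58s^2n\log m$. Since $\mathbb Es^2\le4\sigma^2/m$, its unconditional mean is at most $232\sigma^2n\log m/m$. By (2), replacing $f_m$ by $f_W$ adds at most $2\sigma/m$ to the root mean square. □

Theorem 1 and (3) immediately give the following bounds.

**Corollary 1** *Suppose that Assumptions 1 and 3 hold, and let $\gamma=18\sigma\sqrt{n\log m/m}$. Then*

$$\mathbb E[f(\hat x)-f^*]\le e(n)+\gamma,\qquad\mathbb E|f_W(\hat x)-f^*|\le e(n)+2\gamma.$$

Assumption 3 is used only for the given $n$. If $e(n)\le\varepsilon\le\sigma$, an expected optimality gap of $2\varepsilon$ is therefore reached with

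$$O\big(n^2\sigma^2\varepsilon^{-2}\log(2n\sigma/\varepsilon)\big)\tag{6}$$

evaluations. The method calls the algorithm once, unchanged, and needs no description of the class of problems it solves.

## 4 Deterministic Optimization Algorithm

For the optimal value and a deterministic algorithm, both the perturbation and the logarithm can be removed. The $n$ answers certify a lower bound on the objective for every weighting that reproduces them. By duality, each function $F(x,\cdot)$ then has a minorant, with nearly optimal mean or larger, in one $n$-parameter family. Uniform convergence is needed only over that family. For convex programs, [2, 5] use the tangent at an optimal solution in a similar way.

We use the following consequence of Theorems 2.6.7 and 2.14.1 in [19]. Let $P$ be a distribution on a finite set and $P_m$ the empirical distribution of $m$ independent draws. If a class of functions $\phi$ satisfies $|\phi|\le C$ and its subgraphs have Vapnik–Chervonenkis (VC) dimension at most $V$, where $V\ge1$, then

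$$\mathbb E\sup_\phi|P_m\phi-P\phi|\le\kappa\sqrt{V\,P(C^2)/m}.\tag{7}$$

**Theorem 2** *Suppose that Assumptions 1 and 3 hold and that the algorithm is deterministic. With equal weights,*

$$\mathbb E|f_m(\bar x)-f^*|\le4e(n)+\kappa\sigma\sqrt{n/m}.$$

**Proof.** Fix scenarios $\omega^1,\dots,\omega^M$ in $\Omega_0$, and let $P$ be uniform on $\{1,\dots,M\}$. Run the algorithm on them with equal weights. Let $q_t$ be its queries, $a_t$ the answers, and $y$ the output. Put

$$Z_j=\big(G(q_t,\omega^j)-a_t\big)_{t=1}^n,\qquad b_j=F(y,\omega^j)-e(n)K(\omega^j).$$

The vectors $Z_j$ have mean zero under $P$.

Every probability vector $w$ with $\sum_jw_jZ_j=0$ produces the same run. Assumption 3 thus gives $\sum_jw_j(F(x,\omega^j)-b_j)\ge0$ for all such $w$ and all $x\in X$. By linear programming duality, for each $x$ there is $u(x)\in\mathbb R^n$ with

$$F(x,\omega^j)\ge b_j+\langle u(x),Z_j\rangle,\qquad j=1,\dots,M.$$

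For $u\in\mathbb R^n$, let $\phi_u(j)$ be the point of $[-C(\omega^j),C(\omega^j)]$ nearest to $b_j+\langle u,Z_j\rangle$. Since $F(x,\omega^j)$ lies in this interval,

$$b_j+\langle u(x),Z_j\rangle\le\phi_{u(x)}(j)\le F(x,\omega^j).\tag{8}$$

A point $(j,s)$ with $s\notin[-C(\omega^j),C(\omega^j))$ belongs to all of the subgraphs $\{s<\phi_u(j)\}$ or to none. Any other point belongs exactly when $b_j-s+\langle u,Z_j\rangle>0$. These are positivity sets of functions in a vector space of dimension at most $n+1$, so the VC dimension is at most $n+1$.

Draw $m$ of the $M$ scenarios with replacement, and let $V_M$ be the estimator $f_m(\bar x)$ computed from this subsample. By (7) and (8),

$$\mathbb E[V_M\mid\omega^1,\dots,\omega^M]\ge\inf_xf_M(x)-e(n)K_M-\kappa\Big(\frac n{mM}\sum_{j=1}^MC(\omega^j)^2\Big)^{1/2}.$$

Now let the $M$ scenarios be an independent sample. Bound $\inf_xf_M(x)$ from below by the first inequality in (3), with $M$ in place of $m$. Taking expectations and applying Theorem 1 with sample size $M$,

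$$\mathbb EV_M\ge f^*-18\sigma\sqrt{n\log M/M}-2e(n)-\kappa\sigma\sqrt{n/m}.$$

The $m$ indices are distinct with probability at least $1-m^2/M$, and in that case the subsample is an independent sample from $\mathbb P$. For any choice of indices, the conditional mean of $|V_M|$ is at most $\sigma$. Hence $\mathbb EV_M\to\mathbb Ef_m(\bar x)$ as $M\to\infty$, and

$$\mathbb Ef_m(\bar x)\ge f^*-2e(n)-\kappa\sigma\sqrt{n/m}.$$

The result follows from (4). □

The exact optimal value $f_m^*=\inf_xf_m(x)$ differs from $f_m(\bar x)$ by at most $e(n)K_m$. Whenever it is measurable, we conclude that

$$\mathbb E|f_m^*-f^*|\le\inf_n\big\{5e(n)+\kappa\sigma\sqrt{n/m}\big\}.$$

The left side involves no algorithm. Thus the existence of an algorithm with small optimization error forces the sampling error to be small.

## 5 Optimal Allocation and Its Minimax Property

Under Assumption 2 we have $m\approx c/n$, so the sampling term $\sqrt{n/m}$ becomes $n/\sqrt c$. This suggests choosing $n$ as in (1). We now show that no other use of the budget does better in the worst case.

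A *model* consists of $X$, $\Omega$, $Q$, $F$, $G$, and an optimization algorithm. A *procedure with budget $c$* has access to independent scenarios $\omega^1,\omega^2,\dots$. It makes at most $c$ evaluations $G(q,\omega^j)$, choosing both $q$ and $j$ adaptively and possibly at random. It returns a point $\tilde x$ and a number $\tilde f$. It may be designed for the model and for a known family $\mathcal P$ of distributions. Its two *worst-case errors* are

$$\max_{\mathbb P\in\mathcal P}\mathbb E[f(\tilde x)-f^*]\qquad\text{and}\qquad\max_{\mathbb P\in\mathcal P}\mathbb E|\tilde f-f^*|.$$

In the following construction, a procedure must read $r$ informative scenarios, and locating each one costs about $r/\rho$ evaluations. Fewer than $r$ of them say nothing about the optimal value, as in Shamir's secret sharing [15].

**Proposition 1** *Let $r,c\in\mathbb N$, $h>0$, and $\rho\in(0,1/2]$ satisfy $c\le r^2/(8\rho)$. There are a model with a deterministic algorithm and a finite family $\mathcal P$ such that:*

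*(i) Every $\mathbb P\in\mathcal P$ satisfies Assumption 1 with $C\le h$ and $\sigma^2=h^2\rho$. It also satisfies Assumption 3 with $e(n)=h\rho$ for $n<4r$ and $e(n)=0$ for $n\ge4r$.*

*(ii) Both worst-case errors of every procedure with budget $c$ are at least $h\rho/8$.*

**Proof.** Let $k\ge16r(c+1)$ be prime, and let $X$ be the set of polynomials of degree less than $r$ over $\mathbb F_k$. A scenario is either $0$ or a pair $(i,a)$, with *block* $i\in\{1,\dots,2r\}$ and $a\in\mathbb F_k$. Let

$$F(x,0)=0,\qquad F(x,(i,a))=-h\,\mathbf 1\{x(i)=a\}.$$

Besides objective values, we allow *block queries* $q=(i,\varphi)$ with $\varphi:\mathbb F_k\to\mathbb R$. Here $G(q,\omega)=\varphi(a)$ if $\omega=(i,a)$, and $G(q,\omega)=0$ for scenarios outside block $i$.

For $\beta\in\{0,1\}$ and $\pi\in X$, put $\alpha_i=\beta i^r+\pi(i)$. The corresponding distribution gives probability $1-\rho$ to $0$ and probability $\rho/(2r)$ to each $(i,\alpha_i)$. Then

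$$f(x)=-\frac{h\rho}{2r}\,\#\{i:x(i)=\alpha_i\}.$$

If $\beta=0$, then $f^*=-h\rho$. If $\beta=1$, then $f^*=-h\rho/2$, because $r$ values can be interpolated and a polynomial of degree $r$ has at most $r$ roots.

For (i), take $C=h\mathbf 1\{\omega\ne0\}$ and $K=\mathbf 1\{\omega\ne0\}/\rho$. Any point has optimization error at most $h\rho K_w$. For scenarios in the support of $\mathbb P$, the queries $\varphi\equiv1$ and $\varphi(a)=a\in\{0,\dots,k-1\}$ give the weight of block $i$ and, if that weight is positive, the value $\alpha_i$. Thus $4r$ queries determine $f_w$, which can then be minimized exactly.

For (ii), fix $\beta$ and draw $\pi$ uniformly. Any $r$ of the values $\alpha_i$ are then independent and uniform. Let $I_j$ be the block of $\omega^j$, with $I_j=0$ if $\omega^j=0$. These labels are independent of $\pi$. Say that block $i$ is *found* when a block query for $i$ is applied to a scenario with $I_j=i$.

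Consider a *censored run* of the procedure. In it, an objective evaluation is answered by zero unless the block of the scenario has already been found. The run is aborted when an $r$th block is found, before the answer is given. Given the labels and the seed of the procedure, the censored run examines at most $r-1$ of the values $\alpha_i$. Its law is therefore the same for both values of $\beta$. Moreover, at every stage each $\alpha_i$ of an unfound block is conditionally uniform.

We bound the probability of aborting. Let $E_{t,i,j}$ be the event that step $t$ of the censored run applies to $\omega^j$ a query for a block $i$ not previously found. If this event occurs with $I_j=i$, it also occurs after $I_j$ is changed to $0$, because all earlier answers about $\omega^j$ are zero in both cases. Hence

$$\Pr(E_{t,i,j},\,I_j=i)\le\frac{\rho/(2r)}{1-\rho}\Pr(E_{t,i,j},\,I_j=0)\le\frac\rho r\Pr(E_{t,i,j}).$$

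For fixed $t$ these events are disjoint. The expected number of blocks found is thus at most $c\rho/r$, and the run is aborted with probability at most $c\rho/r^2\le1/8$.

Next consider the event that the censored run evaluates or returns a point $x$ with $x(i)=\alpha_i$ for some block $i$ unfound at that time. Its probability is at most $2r(c+1)/k\le1/8$.

Outside these two events, the true and censored runs coincide, and $\tilde x$ agrees with $\alpha$ in fewer than $r$ blocks. For $\beta=0$, the expected optimality gap is therefore at least $\frac34\cdot\frac{h\rho}2$. Also, the laws of $\tilde f$ for $\beta=0$ and $\beta=1$ have total variation distance at most $1/2$. The two optimal values differ by $h\rho/2$, so the two mean absolute errors sum to at least $h\rho/4$. Bounding averages over $\pi$ by maxima gives (ii). □

**Theorem 3** *Suppose that Assumption 2 holds. Let $e:\mathbb N\to[0,1]$ be nonincreasing, $\sigma=1$, and $c\ge16$.*

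*(i) Let $n$ attain the minimum in (1), and let $m=\lfloor c/(n+1)\rfloor$. Under Assumptions 1 and 3, SAA with this allocation stays within the budget and satisfies*

$$\mathbb E[f(\hat x)-f^*]+\mathbb E|f_W(\hat x)-f^*|\le\kappa\sqrt{\log c}\;\Psi(c).$$

*If the algorithm is deterministic, then also*

$$\mathbb E|f_m(\bar x)-f^*|\le\kappa\,\Psi(c).$$

*(ii) There are a model with a deterministic algorithm and a finite family of distributions satisfying Assumptions 1 and 3, with this $e$ and $\sigma$, for which both worst-case errors of every procedure with budget $c$ are at least $\Psi(c)/\kappa$.*

**Proof.** In (i), the extra query computes the objective value at the output. Since $\Psi(c)\le1+1/\sqrt c$, we have $n\le\sqrt c+1$. Hence $m\ge2$ and $m\ge c/(4n)$, so $\sqrt{n/m}\le2n/\sqrt c$. The bounds follow from Corollary 1 and Theorem 2.

For (ii), let $r$ be the largest positive integer with $e(4r)\ge r/\sqrt c$, and let $r=0$ if there is none. Then $r\le\sqrt c$, and taking $n=4r+4$ in (1) gives

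$$\Psi(c)\le5(r+1)/\sqrt c.\tag{9}$$

If $r\ge1$, apply Proposition 1 with $\rho=r^2/(8c)$ and $h=\rho^{-1/2}$. Then $h^2\rho=1$ and $h\rho=r/\sqrt{8c}\le e(4r)$, so both assumptions hold. Both errors are at least $r/(8\sqrt{8c})$, which suffices by (9).

If $r=0$, let $Q=X=\{-1,1\}$, $\Omega=\{-1,0,1\}$, $\rho=1/(2c)$, and $F(x,\omega)=-x\omega/\sqrt\rho$. One query solves any weighted problem exactly. For $\beta\in\{-1,0,1\}$, let $\omega=\beta$ with probability $\rho$ and $\omega=0$ otherwise. Assumption 1 holds with $\sigma=1$, and $f(x)=-\beta x\sqrt\rho$. After relabeling, a procedure examines only $\omega^1,\dots,\omega^c$. With probability at least $1/2$ these all vanish, and the procedure then behaves as it does for $\beta=0$. Both worst-case errors are therefore at least $\sqrt\rho/4$, which again suffices by (9). □

Minimizing in (1) gives the following orders, where $p>0$, $\theta\in(0,1)$, and $\psi>1$.

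| Algorithm | $e(n)$ | Allocation $n$ | Minimax error for the value | Fixed-problem rate in [12] |
|---|---|---|---|---|
| Sublinear | $n^{-p}$ | $c^{1/(2p+2)}$ | $c^{-p/(2p+2)}$ | $c^{-p/(2p+1)}$ |
| Linear | $\theta^n$ | $\log c$ | $c^{-1/2}\log c$ | $c^{-1/2}\sqrt{\log c}$ |
| Superlinear | $\theta^{\psi^n}$ | $\log\log c$ | $c^{-1/2}\log\log c$ | $c^{-1/2}\sqrt{\log\log c}$ |

For one fixed finite-dimensional problem, [12] finds a cost of optimization of order $\sqrt n$. Uniformly over problems the cost is of order $n$, and every method pays it. The hard models depend on $c$, so the two findings are consistent. The lower bound also leaves room for faster methods on particular classes, such as convex programs.

## 6 Bounded Random Function

The hard instances in Theorem 3 contain rare scenarios with large costs. If $|F|\le1$, the sampling error is smaller. A run with few queries already supplies approximate minorants of the functions $F(x,\cdot)$. For a nearly optimal $x$, the remainder is bounded, almost nonnegative, and small in mean, so its variance is small. We apply this observation at every scale, using chaining with an offset term of the kind studied in [6].

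**Theorem 4** *Suppose that $|F|\le1$ and that Assumption 3 holds with $e(n)=n^{-p}$, $p>0$, for a possibly randomized algorithm. Let $n=2^J$, and suppose that $64n^{1+p}\log m\le m$. With perturbed weights,*

$$\mathbb E[f(\hat x)-f^*]+\mathbb E|f_W(\hat x)-f^*|\le\kappa_p\Big(n^{-p}+\sqrt{\frac{\log m}m}\sum_{\ell=0}^J2^{\ell(1-p)/2}\Big).$$

**Proof.** Use the $N=2m$ scenarios and the signs $\tau$ from the proof of Theorem 1, and condition on the scenarios. For $v\in\mathbb R^N$, let $\langle v\rangle$ be the average of its coordinates. Put $v_x=(F(x,\omega^j))_{j\le N}$ and

$$\Delta(v)=\langle v\rangle-\inf_x\langle v_x\rangle,\qquad D(v)=\frac1{2m}\sum_{j=1}^m\tau_j(v_{m+j}-v_j).$$

Thus $D(v)$ is $\langle v\rangle$ minus the average of the selected coordinates. Let $K_N$ be the average of $K$ over all $N$ scenarios.

For $0\le\ell\le J$, let $\nu_\ell$ be the measure of Lemma 1 for the algorithm with $2^\ell$ queries. With $L=N^2$ we have $\Lambda\le m^{10}$, so the factor in that lemma is at most $\exp(H_\ell)$, where $H_\ell=20\cdot2^\ell\log m$. Let $\mathcal V_\ell$ be the closure of the set of vectors $\int v_x\,\mu(dx)$, taken over probability measures $\mu\le\exp(H_\ell)\nu_\ell$. This set is convex and compact, and $\Delta\ge0$ on it. Let $\mathcal V_{-1}=\{v_{x_0}\}$ for a fixed $x_0\in X$.

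*Step 1: minorants.* We claim that for $-1\le\ell\le J$ there is a measurable map $z_\ell:X\to\mathcal V_\ell$ with

$$z_\ell(x)\le v_x+\delta_\ell\quad\text{coordinatewise},\tag{10}$$

where $\delta_{-1,j}=2$ and $\delta_{\ell,j}=2^{-\ell p}(K(\omega^j)+K_N)+5/m$ for $\ell\ge0$.

This is clear for $\ell=-1$. For $\ell\ge0$ and a probability vector $w$, run the algorithm with $2^\ell$ queries on the weights $W'_j=w_j/2+U_j$, where the $U_j$ are independent and uniform on $[0,N^{-2}]$. Then $|f_{W'}-f_w|\le2/m$ and $K_{W'}\le K_w+K_N$. By Lemma 1, the mean $z$ of the vector of the output belongs to $\mathcal V_\ell$. By Assumption 3, for every $x$,

$$\sum_jw_jz_j\le\sum_jw_j\big(v_{x,j}+\delta_{\ell,j}-1/m\big).$$

For each $x$, the minimax theorem now gives a single $z\in\mathcal V_\ell$ satisfying this inequality for all $w$. Partition $X$ into finitely many measurable sets on which each coordinate of $v_x$ varies by at most $1/m$, and use one such $z$ on each set. This proves (10).

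*Step 2: chaining.* Let

$$\eta_\ell=\sqrt{2^{\ell(1+p)}\log m/m},\qquad\lambda_\ell=\sum_{i=0}^\ell\eta_i,\qquad\Gamma_\ell=\sup_{v\in\mathcal V_\ell}\{D(v)-\lambda_\ell\Delta(v)\},$$

with $\lambda_{-1}=0$. Then $\mathbb E_\tau\Gamma_{-1}=0$, and $\lambda_\ell\le4\eta_\ell\le1/2$ for $0\le\ell\le J$.

Fix $\ell\ge0$. Write $\eta=\eta_\ell$, $\delta=\langle\delta_{\ell-1}\rangle$, and $u_x=v_x-z_{\ell-1}(x)$. We have $|u_x|\le2$, $u_x\ge-\delta_{\ell-1}$, and $\langle u_x\rangle\le\Delta(v_x)$. Hence

$$\langle u_x^2\rangle\le2\langle|u_x|\rangle\le2(\Delta(v_x)+2\delta).$$

Also $\mathbb E_\tau\exp(m\eta D(u_x))\le\exp(m\eta^2\langle u_x^2\rangle/2)$. The variable

$$\xi(x)=D(u_x)-\eta(\Delta(v_x)+2\delta)$$

therefore satisfies $\mathbb E_\tau\exp(m\eta\xi(x))\le1$. By (10), $\Delta(z_{\ell-1}(x))\le\Delta(v_x)+\delta$, so

$$D(v_x)-\lambda_\ell\Delta(v_x)\le\Gamma_{\ell-1}+2\lambda_\ell\delta+\xi(x).$$

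The left side is affine in $v_x$. Integrating against $\mu\le\exp(H_\ell)\nu_\ell$ and using Jensen's inequality,

$$\Gamma_\ell\le\Gamma_{\ell-1}+2\lambda_\ell\delta+\frac1{m\eta}\Big(H_\ell+\log\int\exp(m\eta\xi(x))\,\nu_\ell(dx)\Big).$$

The logarithm has nonpositive mean over $\tau$. Summing over $\ell$,

$$\mathbb E_\tau\Gamma_J\le R:=\sum_{\ell=0}^J\Big(8\eta_\ell\langle\delta_{\ell-1}\rangle+\frac{H_\ell}{m\eta_\ell}\Big).\tag{11}$$

*Step 3: the output.* Let $\hat v$ be the mean of $v_{\hat x}$ given the scenarios and the signs. By Lemma 1, $\hat v\in\mathcal V_J$, so $D(\hat v)\le\Gamma_J+\Delta(\hat v)/2$. Averaging (3) over the signs and using (2) gives

$$\mathbb E_\tau\Delta(\hat v)\le\mathbb E_\tau D(\hat v)+n^{-p}K_N+2/m.$$

With (11), this yields $\mathbb E_\tau D(\hat v)\le2R+n^{-p}K_N+2/m$.

Now average over the scenarios. The mean of $2D(\hat v)$ is $\mathbb E[f(\hat x)-f_m(\hat x)]$. By (2),

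$$\mathbb E[f(\hat x)-f_W(\hat x)]\le4\,\mathbb ER+2n^{-p}+6/m.\tag{12}$$

Since $m\ge n^p$, we have $\mathbb E\langle\delta_{\ell-1}\rangle\le\kappa_p2^{-\ell p}$. The $\ell$th term of $\mathbb ER$ is thus at most $\kappa_p2^{\ell(1-p)/2}\sqrt{\log m/m}$. Adding (3) to (12) bounds the optimality gap. Because $f(\hat x)\ge f^*$, (12) also bounds $f^*-\mathbb Ef_W(\hat x)$, and (4) completes the proof. □

**Corollary 2** *Suppose that $|F|\le1$ and that Assumptions 2 and 3 hold with $e(n)=n^{-p}$. For all sufficiently large $c$, depending only on $p$, SAA with perturbed weights and a suitable allocation has both errors at most $\kappa_p$ times*

$$\Big(\frac{\log c}c\Big)^{p/(p+2)}\ \ (p<1),\qquad\frac{\log c}{c^{1/3}}\ \ (p=1),\qquad\Big(\frac{\log c}c\Big)^{p/(2p+1)}\ \ (p>1).$$

*For every $c$ there are a model and a family satisfying these assumptions on which both worst-case errors of every procedure are at least $c^{-p/(p+2)}/\kappa_p$.*

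**Proof.** In Theorem 4, take $m=\lfloor c/(n+1)\rfloor$. Let $n$ be a power of two comparable to a sufficiently small multiple of $(c/\log c)^{1/(p+2)}$, $c^{1/3}/\log c$, and $(c/\log c)^{1/(2p+1)}$, respectively. For the lower bound, apply Proposition 1 with $h=1$, $r=\lceil(4c)^{1/(p+2)}\rceil$, and $\rho=(4r)^{-p}/2$. □

For $p\le1$, SAA is thus minimax optimal up to logarithms also among bounded problems. For $p>1$, the rate of [12] holds in every dimension up to a logarithm. For $p<1$, no procedure attains that rate uniformly. We do not claim that SAA is minimax optimal among bounded problems when $p>1$.

## 7 Examples

We give two examples, concerning the role of the perturbation and the strength of the lower bound.

### 7.1 Equal Weights

Fix $m$, and let $\omega$ be uniform on $\Omega=\{1,\dots,2m\}$. Let $X$ consist of all subsets of $\Omega$, and let $F(x,\omega)=\mathbf 1\{\omega\notin x\}$, so that $f^*=0$. Allow one further query $q$, with $G(q,\omega)=(m+1)^\omega$.

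The algorithm writes $\lfloor mg_w(q)\rfloor$ in base $m+1$ and lets $x$ be the set of positions in $\Omega$ with a nonzero digit. It returns $x$ if $f_w(x)=0$, and returns $\Omega$ otherwise. This solves every weighted problem exactly with two queries.

With equal weights, the digits are the sample counts. The output is then the set of sampled scenarios, and $f(\bar x)-f^*\ge1/2$. With perturbed weights, the same algorithm has expected optimality gap $O(\sqrt{\log m/m})$ by Corollary 1. Theorem 2 therefore has no analogue for solutions under equal weights.

### 7.2 An Algorithm That Works on All Averages

The algorithm in Proposition 1 is exact on scenarios drawn from any one member of $\mathcal P$. The quadratic loss persists if we demand a guarantee, with $K\equiv1$, on all weighted averages of all scenarios.

Take $h=1$, $\rho=1/2$, $r\ge2$, $c=\lfloor r^2/4\rfloor$, and a prime $k$ between $16r(c+1)$ and $32r(c+1)$. Fix $\varepsilon\in(0,1)$. Query the weight of each block, and then repeatedly bisect every interval of values $a$, within a block, whose weight exceeds $\varepsilon/(2r)$. At each of the $\lceil\log_2k\rceil$ depths there are fewer than $2r/\varepsilon$ such intervals in total.

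Thus $O(\varepsilon^{-1}r\log r)$ queries identify all scenarios $(i,a)$ of weight above $\varepsilon/(2r)$, together with their weights. A point $x$ matches one scenario in each block, so ignoring the lighter scenarios raises $f_w(x)$ by at most $\varepsilon$. Every weighted problem is therefore solved to accuracy $\varepsilon$. Yet by Proposition 1, every procedure needs more than $r^2/4$ evaluations to bring either worst-case error below $1/16$. The exponent of $n$ in (6) cannot be reduced, even for bounded functions and fixed accuracy.

## 8 Conclusions

Under a second-moment condition, the number of scalar queries needed to solve weighted sample average problems controls the sample size needed to solve the stochastic program. No measure of dimension enters. For deterministic algorithms this gives the minimax error $\min_n\{e(n)+n/\sqrt c\}$ for the optimal value, up to universal constants, and ordinary SAA attains it. A slight random perturbation of the weights gives the same conclusion for solutions and for randomized algorithms, within a factor $\sqrt{\log c}$. It remains open whether that factor is necessary, and what the minimax rate is for bounded random functions when $p>1$.
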